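\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cP}{{\mathcal P}}

\begin{document}

\title{The Memory Cost of Beating Fisher's Discriminant
in~the~$d$-dimensional Spherical Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension a new random point can usually be cut off from an exponentially large sample by Fisher's discriminant, which uses no information about the sample. Linear programming fails less often, but uses the whole sample. We study all methods in between. An arbitrary algorithm compresses $n$ independent uniform points of the spherical layer with fixed radii $r<1$ and $1$ into $S$ bits, and must later separate a new uniform point from all of them by a hyperplane. Let $d\to\infty$ and $n^{1/d}\to\nu\in(1,\infty)$. We prove that Fisher's discriminant is asymptotically optimal among all algorithms with $S=o(nd)$. For $\nu>\nu_0=\max\{\sqrt2,(1-r^2)^{-1/2}\}$ we find the exact trade-off: with $\gamma\cdot\frac12nd\log_2d$ bits, $0\le\gamma\le1$, the least failure probability is $(1-\gamma)^{\nu^2/(\nu^2-1)}+o(1)$ times that of Fisher's discriminant. In this range, matching linear programming costs $(\frac12+o(1))\log_2d$ bits for every coordinate of every sample point. For $\nu<\nu_0$ a bounded number of bits per coordinate already gives an exponential gain.
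\end{abstract}

\section{Introduction}

Stochastic separation theorems \cite{GT} say that in high dimension a random point can almost always be cut off from a very large random sample by a hyperplane. Their main application is the correction of artificial intelligence systems \cite{GGGMT,GGT}. There the sample consists of situations that the system handles properly, the new point is an error found later, and the hyperplane has to isolate the error without touching the sample.

There are two standard ways to find the hyperplane. Fisher's discriminant is written down from the new point alone. Linear programming succeeds whenever success is possible, but it needs the sample. Sidorov and Zolotykh \cite{SZ} compared the two for the uniform distribution on a spherical layer. They asked for which $d$ and $n$ Fisher's discriminant makes a more elaborate one unnecessary, and observed that the advantage of a general linear discriminant is paid for by the cost of constructing it. They did not quantify this cost.

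One could hope that the cost is small. Some short summary of the sample, such as its low moments, a random sketch or the weights of a trained network, might give most of the advantage of linear programming. We show that no such summary exists, however much computation is allowed. For exponentially large $n$, reducing the failure probability of Fisher's discriminant by even one percent takes a number of bits at least proportional to $nd$ (Theorem~\ref{th-small}).

Our main result (Theorem~\ref{th-main}) gives the exact price for samples above the critical size, which for the ball is $2^{d/2}$. Let $Q^F$ be the failure probability of Fisher's discriminant and $Q(S)$ the least failure probability attainable with $S$ bits. If $r$ is fixed and $n^{1/d}$ tends to a finite limit $\nu>\max\{\sqrt2,(1-r^2)^{-1/2}\}$, then
$$
\frac{Q\bigl(\gamma\cdot\frac12nd\log_2d\bigr)}{Q^F}\to(1-\gamma)^{\nu^2/(\nu^2-1)},\qquad 0\le\gamma\le1 .
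$$
An asymptotically optimal method is to store about $\gamma n$ longest sample vectors, rounded to the grid with step $1/d$, and to forget the others. In the same range of $n$, the failure probability of linear programming itself is reached with $(\frac12+o(1))nd\log_2d$ bits (Theorem~\ref{th-LP}). All these probabilities are exponentially small, and the results concern their ratios.

\section{Definitions}

Let $B_d$ be the unit ball in $\RR^d$, let $0\le r<1$, and let $\mu$ be the uniform distribution on the layer $L=B_d\setminus rB_d$. The points of $M_n=\{X_1,\ldots,X_n\}$ and the new point $Y$ are independent and have distribution $\mu$.

A vector $A$ {\em separates} $Y$ from $M_n$ if $(A,X_i)<(A,Y)$ for all $i$. The point $Y$ is {\em linearly separable} from $M_n$ if some vector does so, and {\em Fisher separable} if $A=Y$ does. In \cite{SZ} the probabilities of these events are denoted by $P_1(d,r,n)$ and $P_1^F(d,r,n)$. We put
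$$
Q^L=1-P_1(d,r,n),\qquad Q^F=1-P_1^F(d,r,n).
$$

A {\em discriminant with memory $S$} is a pair of Borel maps
$$
W=W(X_1,\ldots,X_n)\in\{0,1\}^{\lfloor S\rfloor},\qquad A=A(W,Y)\ne0 .
$$
It {\em fails} if $A$ does not separate $Y$ from $M_n$. Denote by $Q(S)$ the infimum of the failure probabilities of such discriminants. The maps may depend on $d,r,n$. They may also share random variables independent of $M_n$ and $Y$. This does not change $Q(S)$, since a favourable value of these variables can be fixed.

Let $v$ be the Lebesgue measure normalized by $v(B_d)=1$, and $\sigma$ the uniform distribution on the unit sphere. Put
$$
\varphi(s)=\mu\{x:x_1\ge s\},\qquad \varphi_0(s)=v\{x\in B_d:x_1\ge s\},
$$
$\lambda(y)=n\varphi(\|y\|)$ and $\Psi(x)=1-e^{-x}$. Then
$$
Q^F=\int\bigl(1-(1-\varphi(\|y\|))^n\bigr)\,d\mu(y).
$$
The integrand lies between $\Psi(\lambda)$ and $\min\{1,\lambda\}$. Every closed half-space containing $y$ has measure at least $\varphi(\|y\|)$, so
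$$
Q^L\le Q(S)\le Q(0)=Q^F .
$$

Throughout, $r$ is fixed, $d\to\infty$, and inequalities are asserted for large $d$. The letters $c,C$ denote positive constants that do not depend on $d$ or on the discriminant. We consider two growth conditions on $n=n(d)$:
\begin{itemize}
\item[(G)] $\ln n/\ln^2d\to\infty$ and $\ln n=O(d)$;
\item[(E)] $n^{1/d}\to\nu\in(\nu_0,\infty)$, where $\nu_0=\max\{\sqrt2,(1-r^2)^{-1/2}\}$.
\end{itemize}

\section{Previous works}

Using the approach of \cite{Elekes,BF}, Sidorov and Zolotykh \cite{SZ} obtained, for all $0\le r<1$,
\begin{equation}\label{f-SZ}
Q^L\le n/2^d .
\end{equation}
The following facts are also known.
\begin{itemize}
\item For $r=0$ and $n=1$ one has $Q^F=2^{-d-1}$ \cite{GGGMT,GGT}. Hence $Q^F\le n2^{-d-1}$ in the ball.

\item For any distribution, if every closed half-space containing $y$ has probability at least $3d/n$, then $y\in\conv(M_n)$ with probability greater than $1-2^{-d}$ \cite{HLO}.

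\item Exponentially many independent identically distributed points are linearly separable from each other with high probability if and only if exponentially many can be separated by hyperplanes depending only on the point being separated \cite{OneShot}. The two exponents need not be equal.
\end{itemize}

These results concern the extreme cases $S=0$ and $S=\infty$. We know of no earlier estimate of $Q(S)$ in between. Lower bounds on memory are known for other tasks, including approximate inner products \cite{AK}, distance sensitive membership queries \cite{GPSS}, certain prediction problems \cite{Brown} and robust interpolation \cite{BS}.

Our proofs borrow several standard ideas. These are the perceptron argument as a source of covering bounds \cite{Zhang}, Maurey's random sampling \cite{Pisier}, the counting bound for membership testers \cite{Carter}, Macbeath's reflection of a set in a point \cite{Macbeath}, and the comparison of convolutions by rearrangement \cite{WM}.

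\section{New results}

We first collect estimates for caps. For $s\ge0$ we have $v\{x\in rB_d:x_1\ge s\}\le r^d\varphi_0(s)$, so $\varphi_0\le\varphi\le\varphi_0/(1-r^d)$. Integration of the one-dimensional marginal densities gives
\begin{equation}\label{f-cap}
\varphi(s)\sim\frac{(1-s^2)^{(d+1)/2}}{s\sqrt{2\pi d}}\sim(1-s^2)\,\sigma\{\theta:\theta_1\ge s\}.
\end{equation}
Here and in (\ref{f-dens}), (\ref{f-shift}) the estimates are uniform for $s$ in a compact subset of $(0,1)$.

Let $y=s\theta$ with $\|\theta\|=1$, and let $\theta'\perp\theta$ be a unit vector. We use the coordinates
$$
t=t(x,y)=d\bigl((x,\theta)-s\bigr),\qquad z=\sqrt d\,(x,\theta').
$$
Two coordinates of a uniform point of $B_d$ have the density $\frac d{2\pi}(1-x_1^2-x_2^2)^{(d-2)/2}$. We have $1-x_1^2-x_2^2\le(1-x_1^2)(1-x_2^2)$, and $\ln(1-x_1^2)$ is concave. Therefore the density of $(t,z)$ under $\mu$ is everywhere at most
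\begin{equation}\label{f-dens}
C\varphi(s)e^{-\kappa t-z^2/4},\qquad \kappa=\frac{d-2}{d}\cdot\frac{s}{1-s^2}.
\end{equation}
In particular, for all real $x$,
\begin{equation}\label{f-shift}
\varphi(s+x/d)\le Ce^{-\kappa x}\varphi(s).
\end{equation}

The first statement locates the points at which Fisher's discriminant fails.

\begin{statement}\label{st-window}
Let $\varepsilon>0$.
\begin{enumerate}
\item[\rm 1.] Under {\rm(G)} there are constants $0<s_0<s_1<1$ and $\lambda_0>1$ such that $\cY=\{y\in L:s_0\le\|y\|\le s_1,\ \lambda(y)\le\lambda_0\}$ satisfies
\begin{equation}\label{f-window}
\int_{L\setminus\cY}\min\{1,\lambda\}\,d\mu\le\varepsilon Q^F .
\end{equation}

\item[\rm 2.] Under {\rm(E)} inequality {\rm(\ref{f-window})} holds for $\cY=\{y\in L:1/\lambda_0\le\lambda(y)\le\lambda_0\}$ with a large constant $\lambda_0$. Let $n\varphi(s_n)=1$ and $\beta=1/(\nu^2-1)$. Then $Q^F\sim\Gamma(1-\beta)s_n^d$, and for fixed $0<u\le1$
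\begin{equation}\label{f-ball}
\int\Psi\bigl(un\varphi_0(u^{-1/d}\|y\|)\bigr)\,dv(y)\sim u^{1+\beta}Q^F .
\end{equation}
For $x\ge0$ the points with $\|y\|\ge s_n+x/d$ contribute at most $Ce^{-cx}s_n^d$ to $Q^F$.
\end{enumerate}
\end{statement}

\begin{proof}
1. The points with $\|y\|\le(1+r)/2$ show that $Q^F\ge e^{-Cd}$. The regions $\|y\|<s_0$ and $\|y\|>s_1$ contribute at most $2s_0^d$ and $n\varphi(s_1)$. Both are $o(Q^F)$ if $s_0$ and $1-s_1$ are small. Suppose that $n\varphi(s)=\lambda_0$ for some $s\in[s_0,s_1]$; otherwise nothing more is removed. By (\ref{f-cap}), $\lambda\ge1$ up to the radius $s+c\ln\lambda_0/d$. Hence $\mu\{\lambda>\lambda_0\}\le2\lambda_0^{-c}\mu\{\lambda\ge1\}\le4\lambda_0^{-c}Q^F$, with $c$ independent of $\lambda_0$.

2. By (\ref{f-cap}), $s_n\to s_*=\sqrt{1-\nu^{-2}}$. Condition (E) means that $s_*>r$ and $s_*/(1-s_*^2)>1/s_*$. Substitute $\|y\|=s_n+x/d$. For fixed $x$, the radial measure is $(1+o(1))s_n^de^{x/s_*}dx/s_*$ and $\lambda\to e^{-xs_*/(1-s_*^2)}$. By (\ref{f-shift}), the radial density times $\min\{1,\lambda\}$ is at most $Cs_n^de^{-c|x|}$. This proves (\ref{f-window}) and the last assertion. By dominated convergence,
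\begin{align*}
s_n^{-d}\int\Psi(un\varphi_0(\|y\|))\,dv&\to\int_0^\infty\Psi(u\lambda)\beta\lambda^{-\beta-1}d\lambda\\
&=\Gamma(1-\beta)u^\beta ,
\end{align*}
and in the same way $s_n^{-d}Q^F\to\Gamma(1-\beta)$. Dilation by $u^{1/d}$ gives (\ref{f-ball}).
\end{proof}

We now prepare the lower bounds. Fix $\varepsilon\in(0,1/2)$ and the set $\cY$ from part 1 or part 2 of Statement~\ref{st-window}. We refer to these choices as cases (G) and (E). Put $\Lambda=\int_\cY\lambda\,d\mu$, so that $\Lambda\le(\lambda_0+1)Q^F$. By (\ref{f-shift}) we can fix a constant $T$ with
\begin{equation}\label{f-T}
n\int_\cY\varphi(\|y\|+T/d)\,d\mu(y)\le\varepsilon Q^F .
\end{equation}

A Borel map $y\mapsto A(y)\ne0$ defines the {\em traps}
$$
D(y)=\{x:(A(y),x-y)\ge0,\ |t(x,y)|\le T\}.
$$
The vector $A(y)$ fails to separate $y$ if $D(y)$ contains a sample point. A {\em risk function} is a function
$$
g(x)=\frac n\Lambda\int_\cY w(y)1_{D(y)}(x)\,d\mu(y),
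$$
where the traps and the Borel weight $0\le w\le1$ are arbitrary. By (\ref{f-cap}) there is a constant $\bar g\ge1$ such that
\begin{equation}\label{f-gbar}
\frac n\Lambda\,\mu\{y\in\cY:|t(x,y)|\le T+1\}\le\bar g\qquad(x\in B_d).
\end{equation}
In particular, $0\le g\le\bar g$ on $B_d$.

There are enough risk functions to fit any sample. We will show, however, that each of them is close to a member of a small family outside an extremely small set. We start with the functions
$$
\cK a(x)=\frac n\Lambda\int_\cY a(y)\chi(t(x,y))\,d\mu(y),\qquad |a|\le1,
$$
where $\chi(t)=\min\{1,(T+1-|t|)_+\}$. A pair of functions $p^-\le p^+$ is called an {\em $\eta$-bracket} if $\int(p^+-p^-)\,d\mu\le\eta$. Put
$$
k=\left\lfloor\frac{c_0\ln n}{\ln(2+d/\ln n)}\right\rfloor .
$$
The constant $c_0$ is chosen so small that $k\le d$ and $\binom{d+k}k\le(2ed/k)^k\le\sqrt n$. Under (G), $k/\ln d\to\infty$.

\begin{statement}\label{st-K}
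Let $b=c_1k$ in case {\rm(G)}, where $c_1>0$ is a small constant depending on $s_1$. Let $b=\frac12d\ln d-2d\ln\ln d$ in case {\rm(E)}. Let $\eta=d^{-j}$ with fixed $j\ge1$. There is a family of at most $e^{\eta n}$ $\eta$-brackets such that, for every Borel $a$ with $|a|\le1$, one of them satisfies $p^-\le\cK a\le p^+$ outside a set of $\mu$-measure at most $e^{-b}$.
\end{statement}

\begin{proof}
Since $j$ is arbitrary, it is enough to construct $C\eta$-brackets.

{\em Case} (E). Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2$ of the measure $\mu$ conditioned on $\cY$. Then $\cK a(x)=\langle a,K_x\rangle$, where
$$
K_x(y)=\frac{n\mu(\cY)}{\Lambda}\chi(t(x,y))\in[0,\lambda_0n].
$$
Put $G(x,x')=\langle K_x,K_{x'}\rangle$ for $x,x'\in B_d$. We have $\langle K_x,1\rangle\le\bar g$ by (\ref{f-gbar}) and $\int K_x(y)\,d\mu(x)\le C$ by (\ref{f-shift}). Hence
\begin{equation}\label{f-G}
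0\le G\le\lambda_0\bar gn,\qquad \int G(x,x')\,d\mu(x)\le C .
\end{equation}

Let $\Delta=d^{-1/2}\ln d$ and $\|x-x'\|\ge\Delta$. The midpoint of $x$ and $x'$ has norm at most $\sqrt{1-\Delta^2/4}$. If $K_x(y)K_{x'}(y)\ne0$, then the inner product of this midpoint with $y/\|y\|$ is at least $s_n-C/d$. So $y/\|y\|$ lies in a fixed spherical cap at level $s_n+c\ln^2d/d$. By (\ref{f-cap}),
\begin{equation}\label{f-far}
G(x,x')\le nq^2\quad\text{if }\|x-x'\|\ge\Delta,
\end{equation}
where $q=e^{-c'\ln^2d}$ for some constant $c'>0$.

We approximate $\cK a$ by a perceptron procedure. Fix an $e^{-d^2}$-net of $B_d$ with $e^{O(d^3)}$ points. Put $\tau=\eta/(\lambda_0\bar gn)$ and $a_0=a$. While some net point $x_i$ has $|\langle a_{i-1},K_{x_i}\rangle|>\eta$, let $\epsilon_i$ be the sign of this product and put $a_i=a_{i-1}-\tau\epsilon_iK_{x_i}$. Then
$$
\|a_i\|_2^2\le\|a_{i-1}\|_2^2-2\tau\eta+\tau^2\lambda_0\bar gn=\|a_{i-1}\|_2^2-\tau\eta .
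$$
So the procedure stops after $N\le1/(\tau\eta)=O(n/\eta^2)$ steps. We have $\|a_N\|_2\le1$ and $|K_x-K_{x'}|\le\lambda_0nd\|x-x'\|$. Therefore, on all of $B_d$,
$$
|\cK a-U_++U_-|\le2\eta,\qquad U_\pm=\tau\sum_{\epsilon_i=\pm1}G(\cdot,x_i).
$$
By (\ref{f-G}), $\int(U_++U_-)\,d\mu\le C/\eta$.

There are too many terms, so we thin them out. Keep each term independently with probability $q$, and multiply it by $1/q$. This gives random functions $\hat U_\pm$ with means $U_\pm$. Let $E$ be the union of the balls of radius $\Delta$ centered at $x_1,\ldots,x_N$. For $x\notin E$, each term of $\hat U_\pm(x)$ lies in $[0,q]$ by (\ref{f-far}). Bernstein's inequality shows that
\begin{equation}\label{f-thin}
|\hat U_\pm(x)-U_\pm(x)|\le\eta^2(1+U_\pm(x))
\end{equation}
with probability at least $1-4e^{-\eta^4/(3q)}\ge1-e^{-d^3}$. By Fubini's theorem and Markov's inequality, there is an outcome with the following three properties:
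\begin{itemize}
\item at most $4qN$ terms are kept;
\item $\int(\hat U_++\hat U_-)\,d\mu\le4C/\eta$;
\item (\ref{f-thin}) holds outside $E$ and a set of measure at most $4e^{-d^3}$.
\end{itemize}
Inequality (\ref{f-thin}) implies $1+U_\pm\le2(1+\hat U_\pm)$. So wherever it holds, $\cK a$ lies between the two functions
$$
p^\pm=\hat U_+-\hat U_-\pm\bigl(2\eta+2\eta^2(2+\hat U_++\hat U_-)\bigr).
$$
They form a $C\eta$-bracket, which is determined by the kept points and their signs. The logarithm of the number of such brackets is $O(d^3qn/\eta^2)\le\eta n$. The exceptional set has measure at most $2N\Delta^d+4e^{-d^3}\le e^{-b}$.

{\em Case} (G). By (\ref{f-gbar}), $\cK a$ is bounded by $\bar g$ and is $2\bar gd$-Lipschitz on $B_d$. The region $\|x\|<1-d^{-1/2}$ has measure at most $2e^{-\sqrt d}$, and there we take $p^\pm=\pm\bar g$. In the remaining region we round $\|x\|$ down to a grid with step $\eta/d$. This changes $\cK a$ by $O(\eta)$.

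Fix a radius $R$ of the grid and consider the function $\xi\mapsto\cK a(R\xi)$ on the unit sphere. It is a mixture, over $s=\|y\|$, of spherical convolutions of functions bounded by $1$. The convolution kernels are nonnegative and have total mass at most $\bar g$ after mixing. They are supported where $0\le(\xi,\theta)\le h_1=(1+s_1)/2$.

By the Funk--Hecke formula \cite{AH}, such a kernel multiplies the spherical harmonics of degree $m$ by its mass times an average of
$$
P_m(h)=\EE\bigl(h+\mathrm i\sqrt{1-h^2}\,V\bigr)^m,\qquad 0\le h\le h_1 .
$$
Here $V$ is a coordinate of a uniform point on the unit sphere of $\RR^{d-1}$. For $m>k$, separating the event $|V|>1/2$ gives
$$
|P_m(h)|\le\Bigl(\frac{1+3h_1^2}4\Bigr)^{k/2}+2e^{-(d-1)/8}\le3e^{-c_1k}.
$$
So our function is within $3\bar ge^{-c_1k}$ in $L^2(\sigma)$ of a polynomial of degree at most $k$ and norm at most $\bar g$.

These polynomials form a ball of dimension at most $\sqrt n$. It has an $e^{-c_1k}$-net with $e^{O(k\sqrt n)}$ elements. By Chebyshev's inequality, some element of the net differs from our function by at most $\eta$ outside a set of $\sigma$-measure $C\eta^{-2}e^{-2c_1k}\le e^{-b}$. Choosing one element for each radius, and adding $\pm C\eta$, gives the required brackets. The logarithm of their number is $O(dk\sqrt n/\eta)\le\eta n$.
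\end{proof}

The next statement passes to risk functions. It allows the hyperplane to depend on the new point in an arbitrary way.

\begin{statement}\label{st-risk}
For every fixed $\varepsilon'>0$ there are a number $b'=(1-o(1))b$ and a family $\cP$ of functions $p:L\to[0,\bar g]$, with $\ln|\cP|\le n/d^4$, which have the following property. For each risk function $g$, some $p\in\cP$ satisfies
$$
\mu\{p>g\}\le e^{-b'},\qquad \int(g-p)_+\,d\mu\le\varepsilon'.
$$
\end{statement}

\begin{proof}
For $y=s\theta$, choose $\theta'$ measurably so that $A(y)$ is a combination of $\theta$ and $\theta'$. In the coordinates $(t,z)$ the trap is one of the planar sets
$$
D_\omega=\{|t|\le T,\ t\cos\omega+z\sin\omega\ge0\},\qquad\omega\in[0,2\pi].
$$
Equip the strip $\Pi=\{|t|\le T+1\}$ with the measure $e^{-z^2/4}dt\,dz$. We claim that for each $\delta>0$ there is a finite set of polynomials $P(t,z)$ such that, for every $\omega$, one of them satisfies
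$$
P\le1_{D_\omega}\ \text{on }\Pi,\qquad \int_\Pi(1_{D_\omega}-P)\le\delta .
$$

Given $\omega$, take a continuous $\psi$ with values in $[0,1]$, compactly supported in the interior of $D_\omega$, such that $\int_\Pi(1_{D_\omega}-\psi)<\delta/2$. The same $\psi$ works for all nearby angles, so finitely many such functions suffice. It remains to approximate each $\psi$ from below.

For large $R$, take a real trigonometric polynomial $F$, with period $2R$ in both variables, such that $|F-\psi|\le1/R$ on $[-R,R]^2$. Then $|F-\psi|\le1/R+2z^2/R^2$ on $\Pi$. For even $J$, the Taylor polynomial $F_J$ of $F$ of degree $J-1$ satisfies $|F-F_J|\le C_F^J(t^2+z^2)^{J/2}/J!$. Put
$$
P=F_J-\frac1R-\frac{2z^2}{R^2}-\frac{C_F^J(t^2+z^2)^{J/2}}{J!}.
$$
Then $P\le\psi$ on $\Pi$, and $\psi-P$ is at most twice the sum of the three subtracted terms. Their integrals are small if first $R$ and then $J$ is large. The claim follows.

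Let $J$ bound the degrees of the chosen polynomials; it does not depend on $d$. In the definition of $g$, replace $1_{D(y)}$ by $\chi(t)P(t,z)$, where $P$ is the polynomial assigned to $D(y)$. We obtain a function $\tilde g\le g$. By (\ref{f-dens}), $\int(g-\tilde g)\,d\mu\le C\delta\le\varepsilon'/2$ for small $\delta$.

The coordinates $t,z$ are affine functions of $x$ with coefficients at most $d$ in absolute value. Expanding into monomials, we get
$$
\tilde g(x)=d^{J+1}\sum_{|\alpha|\le J}x^\alpha\,\cK a_\alpha(x),\qquad |a_\alpha|\le1,
$$
with at most $(d+1)^J$ terms. Apply Statement~\ref{st-K} with $j=2J+5$ to each $a_\alpha$. Let $p$ be the function
$$
d^{J+1}\sum_{|\alpha|\le J}\min\{x^\alpha p_\alpha^-,x^\alpha p_\alpha^+\}
$$
truncated to $[0,\bar g]$. Put $b'=b-J\ln(d+1)$. Outside a set of measure at most $e^{-b'}$ we have
$$
0\le g-p\le g-\tilde g+d^{J+1}\sum_\alpha(p_\alpha^+-p_\alpha^-).
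$$
Integration gives the assertion. The number of possible functions $p$ is at most $\exp((d+1)^J\eta n)\le\exp(n/d^4)$.
\end{proof}

The following statement is the main step. It says that $S$ bits can do no more than remove about $S\ln2/b$ points from the sample. The remaining points act as a fresh Poisson sample with intensity at most $n\mu$.

\begin{statement}\label{st-reduction}
In each of the cases {\rm(G)} and {\rm(E)} there is $b'=(1-o(1))b$ such that, for all $S$,
$$
Q(S)\ge\inf\int_\cY\Psi\Bigl(n\int_{D(y)}f\,d\mu\Bigr)d\mu(y)-\varepsilon Q^F .
$$
The infimum is over all systems of traps and all Borel functions $f:L\to[0,1]$ such that
\begin{equation}\label{f-mass}
\int(1-f)\,d\mu\le\frac{S\ln2+3n}{nb'}.
\end{equation}
\end{statement}

\begin{proof}
Take $\cP$ and $b'$ from Statement~\ref{st-risk} with $\varepsilon'=\varepsilon/(2\lambda_0+2)$. Fix a discriminant, and let $D(y)$ be the traps of the map $A(W,\cdot)$. Split the indices into $d$ blocks with sizes $n_l\in[n/(2d),2n/d]$. Let $N_l(y)$ be the number of points of block $l$ in $D(y)$. Let $I_l(y)$ be the indicator of $N_1(y)=\ldots=N_l(y)=0$, with $I_0=1$.

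For $p\in\cP$ and $0\le m\le n_l$, fix a set $F_l(p,m)\subset L$ of measure $1-m/n_l$ on which $p$ takes its smallest values. Thus, for all $\tau$,
\begin{equation}\label{f-F}
\mu\bigl(F_l(p,m)\cap\{p>\tau\}\bigr)=\bigl(\mu\{p>\tau\}-m/n_l\bigr)_+ .
\end{equation}

We process the blocks backwards, for $l=d,\ldots,1$. Suppose that functions $h_{l+1},\ldots,h_d\ge0$ are already defined. Put
$$
w_l=I_{l-1}\exp(-h_{l+1}-\ldots-h_d).
$$
Let $g_l$ be the risk function with weight $w_l$. Let $p_l$ be the first element of $\cP$ that fits $g_l$ in the sense of Statement~\ref{st-risk}. Let $m_l$ be the number of points of block $l$ in $E_l=\{p_l>g_l\}$. Finally, put
$$
F_l=F_l(p_l,m_l),\qquad h_l(y)=n_l\,\mu(F_l\cap D(y)).
$$

{\em Few points are exceptional.} Call the tuple $(W,p_1,m_1,\ldots,p_d,m_d)$ the label. It has at most $2^S(|\cP|(n+1))^d\le2^{S+n}$ values. Fix one value. It determines the traps and all $h_l$. Together with the blocks $1,\ldots,l-1$ it determines $w_l$, $g_l$ and $E_l$. Use these formulas to define $E_l$ for every sample, whether or not the sample has this label, and replace $E_l$ by the empty set if its measure exceeds $e^{-b'}$. This replacement does not affect samples that do have the label.

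Each $E_l$ is now independent of the blocks $l,\ldots,d$. So any $m$ prescribed points all fall into their sets with probability at most $e^{-b'm}$. Summing over the labels and over the at most $2^n$ sets of indices, we see that
\begin{equation}\label{f-count}
m_1+\ldots+m_d\le(S\ln2+3n)/b'
\end{equation}
fails with probability at most $4^ne^{-3n}\le e^{-n}$. When (\ref{f-count}) holds, the function $f=\sum_l(n_l/n)1_{F_l}$ satisfies (\ref{f-mass}). Also $\sum_lh_l(y)=n\int_{D(y)}f\,d\mu$.

{\em The other points are typical.} The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} says that the empirical distribution function of $m$ independent copies of a random variable deviates from the true one by more than $\delta$ with probability at most $2e^{-2m\delta^2}$. Apply it to $p(X_i)$ with $\delta=1/d$, for every block and every $p\in\cP$. All deviations are at most $1/d$, except with probability $2d|\cP|e^{-n/d^3}$. This probability and $e^{-n}$ are $o(Q^F)$, because $Q^F\ge e^{-Cd}$. Assume that neither exceptional event occurs.

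Outside $E_l$ we have $g_l\ge p_l$. Hence, summing over block $l$ and using (\ref{f-F}),
\begin{align*}
\frac1{n_l}\sum_ig_l(X_i)&\ge\int_0^{\bar g}\Bigl(\mu\{p_l>\tau\}-\frac1d-\frac{m_l}{n_l}\Bigr)_+d\tau\\
&\ge\int_{F_l}p_l\,d\mu-\frac{\bar g}d\ge\int_{F_l}g_l\,d\mu-\varepsilon'',
\end{align*}
where $\varepsilon''=\varepsilon'+\bar g/d$. By the definition of $g_l$, this means that
\begin{equation}\label{f-step}
\int_\cY w_lN_l\,d\mu\ge\int_\cY w_lh_l\,d\mu-\varepsilon''\Lambda\frac{n_l}n .
\end{equation}

{\em Replacing the blocks one by one.} Put
$$
V_l=\int_\cY I_l\exp(-h_{l+1}-\ldots-h_d)\,d\mu .
$$
Then $V_l=\int_\cY w_l1_{\{N_l=0\}}d\mu$ and $V_{l-1}=\int_\cY w_le^{-h_l}d\mu$. We use $1_{\{N=0\}}\le1-N+\binom N2$, $e^{-h}\ge1-h$ and (\ref{f-step}). Summation over $l$ gives
$$
V_d\le V_0+\varepsilon''\Lambda+\sum_l\int_\cY\binom{N_l}2d\mu .
$$
The trap $D(y)$ lies in the half-space $t(\cdot,y)\ge-T$, which does not depend on $W$. By (\ref{f-shift}), $\EE\binom{N_l(y)}2\le C\lambda(y)^2/d^2$. So the last sum has expectation $O(\Lambda/d)$.

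Given the sample, the failure probability is at least $\mu(\cY)-V_d$. On the other hand, $\mu(\cY)-V_0$ is one of the integrals under the infimum. Since $\varepsilon'\Lambda\le\varepsilon Q^F/2$, taking expectations finishes the proof.
\end{proof}

Our first theorem shows that Fisher's discriminant cannot be improved with a small memory.

\begin{theorem}\label{th-small}
Let $0\le r<1$ be fixed, $\ln n/\ln^2d\to\infty$ and $\ln n=O(d)$. For every $\vartheta>0$ there is $\delta>0$ such that, for large $d$,
$$
S\le\frac{\delta\,n\ln n}{\ln(2+d/\ln n)}\quad\text{implies}\quad Q(S)\ge(1-\vartheta)Q^F .
$$
In particular, if $n^{1/d}\to\nu\in(1,\infty)$ and $S=o(nd)$, then $Q(S)\sim Q^F$.
\end{theorem}

\begin{proof}
Use case (G), and let $s=\|y\|$. The lens $B_d\cap(2y-B_d)$ is symmetric about $y$ and has $v$-measure $2\varphi_0(s)$. The slab $|t|\le T$ is also symmetric about $y$, so the trap contains half of their intersection. Removing the inner ball, we get
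$$
\mu(D(y))\ge\varphi_0(s)-\varphi_0(s+T/d)-r^d\varphi_0(s-T/d).
$$
By (\ref{f-gbar}) and (\ref{f-mass}),
$$
n\int_\cY\int_{D(y)}(1-f)\,d\mu\,d\mu(y)\le\Lambda\bar g\int(1-f)\,d\mu\le C\delta Q^F,
$$
where $C$ does not depend on $\delta$. The function $\Psi$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence Statement~\ref{st-reduction} and (\ref{f-T}) give
$$
Q(S)\ge\int_\cY\Psi(\lambda)\,d\mu-(2\varepsilon+C\delta+o(1))Q^F .
$$
By (\ref{f-window}) the integral is at least $(1-\varepsilon-o(1))Q^F$. Choose first $\varepsilon$ and then $\delta$ small.
\end{proof}

The main theorem gives the exact dependence of the failure probability on the memory.

\begin{theorem}\label{th-main}
Let $0\le r<1$ be fixed and $n^{1/d}\to\nu\in(\nu_0,\infty)$, where $\nu_0=\max\{\sqrt2,(1-r^2)^{-1/2}\}$. If
$$
\frac{S}{\frac12nd\log_2d}\to\gamma\in[0,\infty),
$$
then
$$
\frac{Q(S)}{Q^F}\to(1-\gamma)_+^{\nu^2/(\nu^2-1)} .
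$$
\end{theorem}

\begin{proof}
Note that $\nu^2/(\nu^2-1)=1+\beta$.

{\em Lower bound.} Let $\gamma<1$ and fix $0<u<1-\gamma$. Use case (E) of Statement~\ref{st-reduction}, and extend $f$ by zero to $\RR^d$. The right side of (\ref{f-mass}) tends to $\gamma$, so $\int f\,dv\ge u$. After decreasing $f$, we may assume that $\int f\,dv=u$. Convolutions below are taken with respect to $v$.

The function $x\mapsto f(x)f(2y-x)$ is symmetric about $y$ and does not exceed $f(x)$. Hence, for every trap,
$$
\int_{D(y)}f\,d\mu\ge\tfrac12(f*f)(2y)-\varphi(\|y\|+T/d).
$$
Also $\frac12(f*f)(2y)\le\varphi_0(\|y\|)$ for all $y$, and $r^d=o(Q^F)$. By (\ref{f-window}) and (\ref{f-T}), the integral in Statement~\ref{st-reduction} is therefore at least
\begin{equation}\label{f-conv}
\int_{\RR^d}\Psi\bigl(\tfrac n2(f*f)(2y)\bigr)\,dv(y)-(2\varepsilon+o(1))Q^F .
\end{equation}

Let $f_0$ be the indicator of $u^{1/d}B_d$. A star will denote the symmetric decreasing rearrangement. The Riesz inequality \cite[Theorem 3.7]{LL} states that $\int f_1\,(f_2*f_3)\le\int f_1^\star\,(f_2^\star*f_3^\star)$ for nonnegative functions. For any set $E$ of finite measure it gives the first inequality in
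$$
\int_Ef*f\le\int_{E^\star}f^\star*f^\star\le\int_{E^\star}f_0*f_0 .
$$
For the second, replace the factors by $f_0$ one at a time. Each replacement is allowed because a convolution of symmetric decreasing functions is symmetric decreasing, and $f_0$ maximizes the integral against such a function among all $0\le f\le1$ of mass $u$.

Taking $E=\{f*f>\tau\}$, we get $\int(f*f-\tau)_+\le\int(f_0*f_0-\tau)_+$. Both convolutions have integral $u^2$, so
$$
\int\min\{f*f,\tau\}\ge\int\min\{f_0*f_0,\tau\}\qquad(\tau>0).
$$
Since $\Psi(x)=\int_0^\infty\min\{x,\tau\}e^{-\tau}d\tau$, the integral in (\ref{f-conv}) does not increase when $f$ is replaced by $f_0$. But $\frac12(f_0*f_0)(2y)=u\varphi_0(u^{-1/d}\|y\|)$. By (\ref{f-ball}),
$$
Q(S)\ge(u^{1+\beta}-3\varepsilon-o(1))Q^F .
$$
Let $\varepsilon\to0$ and $u\to1-\gamma$.

{\em Upper bound.} Let $\gamma>0$ and fix $u$ with $(1-\gamma)_+<u<1$. Call $X_i$ {\em long} if $\|X_i\|>u^{1/d}$. Round every coordinate of every long point to one of the two nearest multiples of $1/d$, independently and without bias. Store the resulting points $\hat X_i$.

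We have $\|\hat X_i-X_i\|\le d^{-1/2}$. By comparing volumes, the grid has at most $(C\sqrt d)^d$ points in $2B_d$. So one point takes $\frac12d\log_2d+O(d)$ bits. The number of long points is binomial with mean $(1-u+o(1))n$. Hence $S$ bits suffice, except with probability $e^{-cn}$. By Hoeffding's inequality, for every unit vector $\theta$ and $x\ge0$,
\begin{equation}\label{f-round}
\PP\bigl(|(\hat X_i-X_i,\theta)|\ge x/d\mid X_i\bigr)\le2e^{-2x^2}.
\end{equation}

If $Y\notin\cY$, use Fisher's discriminant. By (\ref{f-window}) this costs at most $\varepsilon Q^F$. Now fix $Y=s\theta\in\cY$, so that $\varphi(s)\asymp1/n$. Put $\ell=\ln\ln d$, and call a long point {\em suspect} if $t(\hat X_i,Y)\ge-\ell$. Let $x^\perp$ be the component of $x$ orthogonal to $\theta$. We output
$$
A=\theta-d^{-3/4}\sum_{\text{suspects}}\hat X_i^\perp .
$$
Note that $(A,Y)=s$.

With probability $1-o(1)$, uniformly in $Y\in\cY$, the following hold.
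\begin{itemize}
\item All suspects have $|t(X_i,Y)|\le2\ell$. Indeed, by (\ref{f-dens}) and (\ref{f-round}) the expected number of other suspects is at most $Ce^{-2\kappa\ell}+C\int_{2\ell}^\infty e^{\kappa x-x^2/2}dx$.
\item The slab $|t|\le2\ell$ contains at most $d^{1/10}$ sample points, by (\ref{f-shift}) and Markov's inequality.
\item Any two of them satisfy $|(X_i^\perp,X_j^\perp)|\le d^{-1/3}$, since the directions of the $X_i^\perp$ are independent, uniform, and independent of the values of $t$.
\end{itemize}
On this event $\|A-\theta\|=o(d^{-1/2})$. Every suspect has $\|X_i^\perp\|^2=1-s^2+o(1)$, and so
$$
(A,X_i)\le s+2\ell/d-d^{-3/4}(1-s^2-o(1))<s .
$$

It remains to consider the other points. Condition on the set of suspects and on their values $X_i,\hat X_i$. This fixes $A$, and we may assume that $\|A-\theta\|=o(d^{-1/2})$. The other points are independent, and each is conditioned only on not being suspect, an event of probability $1-o(1)$. Such a point can have $(A,X_i)\ge s$ in three ways.
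\begin{itemize}
\item It has $t<0$. Then $-o(1)|z|\le t<0$ for a suitable $\theta'$, which has probability $o(1/n)$ by (\ref{f-dens}).
\item It has $t\ge0$ and is long. This has probability $o(1/n)$ by (\ref{f-round}).
\item It has $t\ge0$ and is not long. This has probability at most $(1+o(1))u\varphi_0(u^{-1/d}s)$.
\end{itemize}
So the failure probability at $Y$ is at most $\Psi(un\varphi_0(u^{-1/d}s))+o(1)$. Since $\mu(\cY)=O(Q^F)$, formula (\ref{f-ball}) gives $Q(S)\le(u^{1+\beta}+\varepsilon+o(1))Q^F$. Let $\varepsilon\to0$ and $u\to(1-\gamma)_+$.
\end{proof}

Taking $\gamma=1$ shows that $Q^L=o(Q^F)$ under (E). The next theorem shows that at this amount of memory the whole advantage of linear programming becomes available.

\begin{theorem}\label{th-LP}
Let $0\le r<1$ be fixed and $n^{1/d}\to\nu\in(\nu_0,\infty)$. If $S\ge\frac12nd\log_2d+3nd\log_2\ln d$, then $Q(S)\sim Q^L$.
\end{theorem}

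\begin{proof}
Put $\delta=d^{-1/2}\ln^{-2}d$ and write $X_i=R_i\xi_i$ with $\|\xi_i\|=1$. For each $i$ take a separate shared sequence of independent uniform unit vectors. Let $\xi_i'$ be its first term within distance $\delta$ of $\xi_i$. Store the index of this term, and the cell containing $R_i$ in a partition of $[0,1]$ into intervals of length $d^{-2}$.

The sphere is covered by $(3/\delta)^d$ caps of radius $\delta$. So all indices are at most $(6/\delta)^d$, except with probability $n\exp(-2^d)$. This probability is negligible, and otherwise $S$ bits suffice.

To use the stored data, draw $R_i'$ from the law of $R_i$ conditioned on its cell, and put $X_i'=R_i'\xi_i'$. The pairs $(X_i,X_i')$ are independent, and $M_n'=\{X_1',\ldots,X_n'\}$ has the same law as $M_n$. Given $X_i'$, the vector $\xi_i$ is uniform on the cap around $\xi_i'$ and independent of $R_i$.

The component of $X_i-X_i'$ along $\xi_i'$ has length at most $d^{-2}+\delta^2/2\le\delta^2$. The orthogonal component has length at most $\delta$ and a uniform direction. Hence, for any unit vector $A$ and $x\ge1/\ln d$,
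\begin{equation}\label{f-back}
\PP\bigl((A,X_i-X_i')\ge x/d\mid M_n'\bigr)\le e^{-x^2\ln^4d/9}.
\end{equation}

We use the Vapnik--Chervonenkis relative deviation inequalities \cite[Theorem 5.1]{BBL} for half-spaces, whose VC dimension is $d+1$. Since $\ln n=O(d)$, they show that with probability at least $1-e^{-d^2}$ every closed half-space $H$ contains between $n\mu(H)/2-d^3$ and $2n\mu(H)+d^3$ points of $M_n'$. Assume that this is so.

Define $s'$ by $n\varphi(s')=4d^3$. Then $s'=s_n-O(\ln d/d)$, and $Z=\conv(M_n')$ contains $s'B_d$. In particular, $Q^L=\EE\mu(Z)\ge d^{-C}s_n^d$.

If $\|Y\|>s_n+C'\ln d/d$, use Fisher's discriminant. By Statement~\ref{st-window} this costs $o(Q^L)$ for a large constant $C'$. The remaining values of $Y$ have total measure at most $d^{C''}Q^L$. For them, if $Y\notin Z$, let $A$ be the unit vector pointing from the nearest point of $Z$ to $Y$.

Put $\delta'=1/(d\ln d)$. We count all $Y\in Z+\delta'B_d$ as failures. This set lies in $(1+\delta'/s')Z$, and $r^d=o(v(Z))$. So its $\mu$-measure is $(1+o(1))\mu(Z)$.

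For any other $Y$, the numbers $x_i=d\,(A,Y-X_i')$ are at least $1/\ln d$, and $(A,Y)\ge s'$. By (\ref{f-shift}), at most $Cd^3e^{Cj}$ of the $x_i$ are smaller than $j$. By (\ref{f-back}), the conditional failure probability is at most
$$
Cd^3\Bigl(e^{-\ln^2d/9}+\sum_{j\ge1}e^{Cj-j^2\ln^4d/9}\Bigr).
$$
This is smaller than every power of $1/d$, so these $Y$ also cost $o(Q^L)$.
\end{proof}

The two theorems give the amount of memory needed for a prescribed gain.

\begin{corollary}\label{cor-price}
Let $0\le r<1$ be fixed, $n^{1/d}\to\nu\in(\nu_0,\infty)$ and $0<\vartheta<1$.
\begin{enumerate}
\item[\rm 1.] The least integer $S$ with $Q(S)\le\vartheta Q^F$ is
$$
\bigl(1-\vartheta^{1-\nu^{-2}}+o(1)\bigr)\tfrac12nd\log_2d .
$$
\item[\rm 2.] For every fixed $C>1$, the least integer $S$ with $Q(S)\le CQ^L$ is $(\frac12+o(1))nd\log_2d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $Q(S)$ is nonincreasing, so Theorem~\ref{th-main} gives part 1. Since $Q^L=o(Q^F)$, it also gives the lower bound in part 2. The upper bound is Theorem~\ref{th-LP}.
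\end{proof}

\section{Comparison of the results}

Let us compare the above with what happens for exponentially large samples below the critical size.

\begin{statement}\label{st-sub}
Let $0\le r<1$ be fixed and $n^{1/d}\to\nu\in(1,\nu_0)$.
\begin{enumerate}
\item[\rm 1.] There are $c,C>0$ such that $Q(Cnd)\le e^{-cd}Q^F$ for large $d$.
\item[\rm 2.] If $r<1/\sqrt2$, then $Q^F\sim n2^{-d-1}$.
\end{enumerate}
\end{statement}

\begin{proof}
The function $s\sqrt{1-s^2}$ has a unique maximum on $[r,1]$, at $\rho=\max\{r,1/\sqrt2\}$. Since $\nu<\nu_0$, the number $n\varphi(s)$ is exponentially small for $s$ near $\rho$. Fix a small $\eta>0$. By (\ref{f-cap}), the radii with $|s-\rho|>\eta$ contribute an exponentially small fraction of both $Q^F$ and $\int\lambda\,d\mu$. Hence $Q^F\sim\int\lambda\,d\mu$.

If $r<1/\sqrt2$, the inner ball is negligible for the same reason. The integral is then asymptotic to $\frac n2\int(1_{B_d}*1_{B_d})(2y)\,dv(y)=n2^{-d-1}$. This proves part 2.

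For part 1, use Fisher's discriminant when $|\,\|Y\|-\rho|>\eta$. Otherwise let $Y=s\theta$, put $w=\frac12\sqrt{1-\rho^2}$, and consider three events:
\begin{itemize}
\item two sample points have $(X_i,\theta)\ge s-\eta$;
\item some sample point has $(X_i,\theta)\ge s+\eta^2$;
\item some sample point has $\|X_i^\perp\|\le w$.
\end{itemize}
Their probabilities are at most $(n\varphi(s-\eta))^2$, $n\varphi(s+\eta^2)$ and $Cndw^{d-1}$. For small $\eta\le w/4$, each is at most $e^{-cd}n\varphi(s)$.

Suppose that none of them occurs. If some $X_i$ has $(X_i,\theta)\ge s-\eta$, take $A=\theta-\frac\eta2X_i^\perp/\|X_i^\perp\|$; otherwise take $A=\theta$. Then $(A,Y-X_j)\ge\eta w/4$ for all $j$. So $Y$ is at distance at least $\eta w/8$ from $\conv(M_n)$.

Store each sample point with error at most $\eta w/20$, which takes $O(d)$ bits. The vector pointing to $Y$ from the nearest point of the convex hull of the stored points then separates $Y$ from $M_n$.
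\end{proof}

Combining this with Theorem~\ref{th-small}, we obtain the order of the cost below the critical size.

\begin{corollary}\label{cor-sub}
Let $0\le r<1$ be fixed, $n^{1/d}\to\nu\in(1,\nu_0)$ and $0<\vartheta<1$. The least integer $S$ with $Q(S)\le\vartheta Q^F$ has order $nd$. If also $r<1/\sqrt2$ and $S=o(nd)$, then $Q(S)\sim n2^{-d-1}$.
\end{corollary}

\begin{proof}
The lower bounds come from Theorem~\ref{th-small}. The rest follows from Statement~\ref{st-sub} and $Q(S)\le Q^F$.
\end{proof}

Thus, for $r<1/\sqrt2$ and $1<\nu<\sqrt2$, the bound (\ref{f-SZ}) is exponentially far from the true value of $Q^L$. Yet it is sharp, up to the factor $2$, for the class of all discriminants with $o(nd)$ bits of memory. Corollaries~\ref{cor-price} and~\ref{cor-sub} also show a phase transition. As $\nu$ passes $\nu_0$, the cost of halving Fisher's failure probability jumps from order $nd$ to order $nd\log d$.

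\section{Conclusion}

For exponentially large uniform samples from a fixed spherical layer, we have determined when Fisher's discriminant is enough for separating a new point. It is asymptotically optimal unless the algorithm keeps, on average, at least a constant number of bits for every coordinate of every sample point. Above the critical size the trade-off is exact, and matching linear programming costs $(\frac12+o(1))\log_2d$ bits per coordinate. In that range no compression scheme does asymptotically better than remembering the longest vectors and forgetting the rest.

Below the critical size we found the order of the cost but not its constant. For $\nu=\nu_0$ and for subexponential $n$ satisfying (G) we have only the lower bound of Theorem~\ref{th-small}. These cases, and distributions without rotational symmetry, remain open.

\begin{thebibliography}{99}

\bibitem{GT} A.\,N.~Gorban and I.\,Y.~Tyukin, ``Stochastic separation theorems,'' \emph{Neural Networks}, vol.~94, pp.~255--259, 2017.

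\bibitem{GGGMT} A.\,N.~Gorban, A.~Golubkov, B.~Grechuk, E.\,M.~Mirkes, and I.\,Y.~Tyukin, ``Correction of AI systems by linear discriminants: probabilistic foundations,'' \emph{Information Sciences}, vol.~466, pp.~303--322, 2018.

\bibitem{GGT} B.~Grechuk, A.\,N.~Gorban, and I.\,Y.~Tyukin, ``General stochastic separation theorems with optimal bounds,'' \emph{Neural Networks}, vol.~138, pp.~33--56, 2021.

\bibitem{SZ} S.\,V.~Sidorov and N.\,Yu.~Zolotykh, ``Linear and Fisher separability of random points in the $d$-dimensional spherical layer,'' arXiv preprint, February 2020.

\bibitem{Elekes} G.~Elekes, ``A geometric inequality and the complexity of computing volume,'' \emph{Discrete Comput. Geom.}, vol.~1, pp.~289--292, 1986.

\bibitem{BF} I.~B\'ar\'any and Z.~F\"uredi, ``On the shape of the convex hull of random points,'' \emph{Probab. Theory Related Fields}, vol.~77, pp.~231--240, 1988.

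\bibitem{HLO} S.~Hayakawa, T.~Lyons, and H.~Oberhauser, ``Estimating the probability that a given vector is in the convex hull of a random sample,'' \emph{Probab. Theory Related Fields}, vol.~185, pp.~705--746, 2023.

\bibitem{OneShot} B.~Grechuk, A.\,N.~Gorban, E.~Mirkes, and I.\,Y.~Tyukin, ``One-shot separation theorems,'' arXiv:2612.31976, 2026.

\bibitem{AK} N.~Alon and B.~Klartag, ``Optimal compression of approximate inner products and dimension reduction,'' in \emph{Proc. FOCS}, 2017.

\bibitem{GPSS} M.~Goswami, R.~Pagh, F.~Silvestri, and J.~Sivertsen, ``Distance sensitive Bloom filters without false negatives,'' in \emph{Proc. SODA}, 2017.

\bibitem{Brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar, ``When is memorization of irrelevant training data necessary for high-accuracy learning?'' in \emph{Proc. STOC}, 2021.

\bibitem{BS} S.~Bubeck and M.~Sellke, ``A universal law of robustness via isoperimetry,'' in \emph{Proc. NeurIPS}, 2021.

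\bibitem{Zhang} T.~Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, vol.~2, pp.~527--550, 2002.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Carter} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman, ``Exact and approximate membership testers,'' in \emph{Proc. STOC}, 1978.

\bibitem{Macbeath} A.\,M.~Macbeath, ``A theorem on non-homogeneous lattices,'' \emph{Ann. of Math.}, vol.~56, pp.~269--293, 1952.

\bibitem{WM} L.~Wang and M.~Madiman, ``Beyond the entropy power inequality, via rearrangements,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, pp.~5116--5137, 2014.

\bibitem{AH} K.~Atkinson and W.~Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

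\bibitem{Massart} P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, pp.~1269--1283, 1990.

\bibitem{LL} E.\,H.~Lieb and M.~Loss, \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.

\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi, ``Theory of classification: a survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, vol.~9, pp.~323--375, 2005.

\end{thebibliography}

\end{document}
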